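# Spectral Bounds on the Price of Windowed Constraints in Ergodic Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ergodic stochastic optimization (ESO) meets a long term power budget exactly while making the optimality gap as small as desired. We bound the utility that is lost when the budget must instead be met at every time by a weighted average of past powers. For a window with frequency response $\hat w$, let $\theta>0$ solve $\theta^2=(2\pi)^{-1}\int_{-\pi}^{\pi}\min(\theta,|\hat w|^2)\,d\omega$. Assume i.i.d. states, bounded rates and powers, the option to stay silent, and one binding power constraint with nonconstant optimal power and nondegenerate curvature. Then every feasible allocation, even one that knows all future states, almost surely loses at least a constant times $\theta$. For a window of length $W$, a causal policy that does not know the state distribution loses $O(\theta\log W)$. If the window samples a fixed profile whose $k$th derivative is a finite measure with an atom, the loss has exact order $W^{-2k/(2k+1)}$. This gives $W^{-4/5}$ for the triangular window and $W^{-6/7}$ for the Hann window. Every window of length $W$ costs $\Omega(\log W/W)$.**

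***Index Terms*—Lower bounds, noise shaping, power control, resource allocation, sliding windows, stochastic optimization.**

## I. Introduction

THIS paper studies a transmitter that observes a random state $\mathbf h(t)$, spends power $c(t)$, and is rewarded through a concave utility of its long term rates. Ribeiro's ergodic stochastic optimization (ESO) algorithm [1] keeps the long term average of $c(t)$ within a budget $P_0$, with an optimality gap proportional to its step size. Our question is how far this feasibility guarantee can be strengthened. We fix averaging weights $w_j$, require $\sum_j w_jc(t-j)\le P_0$ at all times, and bound the gap that becomes unavoidable.

### A. Motivation and Context

Remark 1 of [1] distinguishes constraints that hold in every slot from constraints that hold in the ergodic limit. These are the two extreme choices of $w$, and many physical constraints lie between them. Exposure limits apply to power averaged over a sliding window [3]. In a linear thermal model, temperature is power filtered by an impulse response that is not rectangular. The almost sure guarantees of [1] and [2] concern limits and do not control either quantity.

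A bounded multiplier does give guarantees over finite intervals, as in [4]. Suppose ESO runs with step size $\epsilon$ and budget $P_0-b$, and that its power multiplier stays bounded. Summation by parts shows that the windowed constraint holds once $b$ is of order $\|\Delta w\|_1/\epsilon$, where $\Delta w_j=w_j-w_{j-1}$. Balancing $b$ against $\epsilon$ certifies a gap of order $\|\Delta w\|_1^{1/2}$. For a window of length $W$ this certificate is never better than $W^{-1/2}$, however smooth the weights are.

The closest results concern rectangular windows, for which power behaves like a reusable resource with a fixed rental time. In a continuous time model with smooth rewards, Balseiro, Ma and Zhang [5] find a relative loss that decays, up to logarithms, as the $-2/3$ power of capacity. Their lower bound covers policies that depend only on the available stock. The same exponent appears in queue pricing [6]. It reflects the inverse square cost of confining a random walk, known from power–delay tradeoffs [7] and taut strings [8]. We do not claim the exponent $2/3$ as new. For rectangular windows, [3] gives a feasible drift-plus-penalty heuristic. Exact sliding-window constraints have also been studied for linear bandits [9].

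This paper contributes: (i) a lower bound for every window, valid even for allocations that know the future; (ii) causal policies that match it within a logarithmic factor without knowing the state distribution; and (iii) exact orders for windows of finite smoothness, of which $2/3$ is only the first. We know of no earlier bounds that relate the loss to the spectrum of the window.

Several tools are borrowed. The equation defining $\theta$ has the form of the critical radius equation of kernel learning [10]. The lower bound uses random row selection in the spirit of [11], and the splitting of a vector into sparse and flat parts familiar from the theory of widths [12]. The policies use noise shaping [13], the summation by parts argument of higher order sigma-delta modulation [14], and a barrier Lyapunov function [15].

### B. Organization and Results

Section II gives the model and its hypotheses, and states the spectral bounds in Theorem 1 and the bound for smooth windows in Theorem 2. Section II-A evaluates them for standard windows. Section III proves the lower bound. Section IV constructs the policies, for arbitrary windows in Section IV-A and for smooth ones in Section IV-B. Section V concludes, and the Appendix estimates $\theta$ for the examples.

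*Notation:* We write $\mathrm{av}_t[y]=t^{-1}\sum_{u=1}^ty(u)$ for time averages and $\langle F\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}F(\omega)\,d\omega$ for frequency averages. Convolution is $*$, and $\hat w(\omega)=\sum_jw_je^{-\mathrm ij\omega}$. Filters vanish at negative indices. Norms without a subscript are Euclidean or operator norms. Expectation given the history before slot $t$ is $\mathbb E_t$. Logarithms are natural.

## II. The Price of a Window

The states $\mathbf h(t)$, $t\ge1$, are i.i.d. In state $\mathbf h$, an allocation $\mathbf p\in\mathcal P(\mathbf h)$ yields rates $\mathbf f_1(\mathbf p;\mathbf h)\in\mathbb R^J$ and uses power $c(\mathbf p;\mathbf h)\in[0,1]$. The set of attainable pairs $(\mathbf f_1,c)$ is compact, measurable in $\mathbf h$, and uniformly bounded. It contains the origin, which we call silence, and it need not be convex. The utility $f_0:\mathbb R^J\to\mathbb R$ is concave.

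The ergodic problem with budget $\rho$ is
$$P(\rho)=\sup\{f_0(\mathbb E\,\mathbf f_1(\mathbf p;\mathbf h)):\ \mathbb E\,c(\mathbf p;\mathbf h)\le\rho\},\tag{1}$$
where the supremum is over randomized rules for choosing $\mathbf p$ from $\mathbf h$. Fix $P_0\in(0,1)$ and put $P=P(P_0)$. The dual function is
$$g(\boldsymbol\lambda,\nu)=\sup_{\mathbf x}\big[f_0(\mathbf x)-\boldsymbol\lambda^T\mathbf x\big]+\mathbb E\max_{\mathbf p\in\mathcal P(\mathbf h)}\big[\boldsymbol\lambda^T\mathbf f_1-\nu(c-P_0)\big].\tag{2}$$
The lower bound uses the first of the following hypotheses, and the upper bounds use the second.

**(H1)** There are $\boldsymbol\lambda$, $\mu>0$ and $\kappa>0$ with $g(\boldsymbol\lambda,\mu)=P$ and $g(\boldsymbol\lambda,\mu+\alpha)\le P+\kappa\alpha^2$ for all real $\alpha$. The power $c^*(\mathbf h)$ of a measurable maximizer in (2) at $(\boldsymbol\lambda,\mu)$ has variance $\sigma^2>0$.

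**(H2)** There are $\mu\ge0$ and $\kappa>0$ with $P(P_0+u)\ge P+\mu u-\kappa u^2$ for $|u|\le P_0/2$.

It suffices to check these inequalities near zero, because $g$ is Lipschitz in $\nu$ and $P(\cdot)$ is bounded.

A *window* is a sequence $w_j\ge0$, $j\ge0$, with sum 1. It has *length* $W$ if $w_j=0$ for $j\ge W$. Write $c(t)$ and $\mathbf f_1(t)$ for the power and rates in slot $t$, with $c(t)=0$ for $t\le0$. An allocation sequence is *$w$-feasible* if
$$(w*c)(t)\le P_0\quad\text{for all }t.\tag{3}$$
Its gap at time $t$ is $\Gamma(t)=P-f_0(\mathrm{av}_t[\mathbf f_1])$. A policy is *blind* if it is causal, possibly randomized, and does not use the state distribution.

Define $D(s)=\langle\min(s,|\hat w|^2)\rangle$. The ratio $D(s)/s$ is continuous and nonincreasing, with values in $(0,1]$. There is therefore a unique $\theta=\theta(w)\in(0,1]$ with
$$D(\theta)=\theta^2.\tag{4}$$
The definition and this monotonicity give
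$$\langle\mathbb I\{|\hat w|^2\ge\theta\}\rangle\le\theta,\qquad \theta\text{ lies between }s\text{ and }D(s)/s\text{ for every }s>0.\tag{5}$$

*Theorem 1:* Let $w$ be any window and let $\theta=\theta(w)$.

i) **Unavoidable gap.** Under (H1) there is $\gamma>0$, depending only on $\mu,\kappa,\sigma$, such that almost surely every $w$-feasible allocation sequence satisfies
$$\liminf_{t\to\infty}\Gamma(t)\ge\gamma\,\theta.\tag{6}$$

ii) **Achievable gap.** Assume (H2), and let $W\ge2$ be an integer with $\sum_{j\ge W}w_j\le\theta$. There is a blind policy, $w$-feasible on every sample path, with
$$\limsup_{t\to\infty}\Gamma(t)\le C\,\theta\log W\quad\text{a.s.}\tag{7}$$
The constant $C$ does not depend on $w$ or $W$.

The next bound removes the logarithm for the usual smooth windows.

*Theorem 2:* Assume (H2) and fix an integer $k\ge1$. For every window $w$ there is a blind policy, $w$-feasible on every sample path, with
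$$\limsup_{t\to\infty}\Gamma(t)\le C_k\,\|\Delta^kw\|_1^{2/(2k+1)}\quad\text{a.s.}\tag{8}$$
The constant $C_k$ does not depend on $w$.

To interpret (4), view the fluctuations of $c^*(\mathbf h(t))$ as white noise. Suppressing this noise on a fraction $\theta$ of the frequencies costs about $\theta$ in utility. If it is suppressed where $|\hat w|^2>\theta$, the noise left at the output of the window has variance of order $D(\theta)$. The budget must then be lowered by about $\sqrt{D(\theta)}$. Equation (4) equates the two costs.

*Remark 1:* The sequence in (6) may be chosen after the entire state sequence is revealed. Under (H1) and (H2), knowing both the distribution and the future therefore reduces the gap by at most a factor $O(\log W)$.

*Remark 2:* An instantaneous constraint has $|\hat w|\equiv1$ and $\theta=1$. Ever longer uniform averages have $\theta\to0$. Thus $\theta$ interpolates between the two kinds of constraint in [1, Remark 1].

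### A. Example: Rayleigh Link and Standard Windows

Let $h$ be exponentially distributed with mean 1, let $f_0(x)=x$, and fix $\beta>0$. When $h\ge\beta$, the transmitter may send one packet using power $\beta/h$. With $\lambda=1$ and price $\nu>1$ it sends exactly when $h>\nu\beta$, so its mean power is
$$\rho(\nu)=\beta\int_{\nu\beta}^\infty h^{-1}e^{-h}\,dh.$$
This function is smooth with negative derivative. For $P_0<\rho(1)$, let $\mu>1$ solve $\rho(\mu)=P_0$. Near $\mu$ we have $\partial_\nu g(1,\nu)=P_0-\rho(\nu)$ and $P'(\rho(\nu))=\nu$. The optimal power is not constant, so (H1) and (H2) hold.

We say that the *price* of $w$ is at least $a$ if (6) holds with right side $a$. It is at most $a$ if some blind, always feasible policy satisfies (7) with right side $a$.

*Corollary 1:* Assume (H1) and (H2). Let $\psi:\mathbb R\to[0,\infty)$ be right continuous and vanish outside $[0,1)$. Suppose that, for an integer $k\ge1$, its $k$th distributional derivative is a finite signed measure with an atom. As $W\to\infty$, the price of the window $w_j\propto\psi(j/W)$ is
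$$\Theta\big(W^{-2k/(2k+1)}\big).$$

| Window | $k$ | Order of the price |
|---|---|---|
| Rectangular, Hamming | 1 | $W^{-2/3}$ |
| Triangular, parabolic | 2 | $W^{-4/5}$ |
| Hann | 3 | $W^{-6/7}$ |

Smoothing cannot bring the price down to order $1/W$.

*Corollary 2:* Assume (H1) and (H2), and let $W\ge2$. Every window of length $W$ has price at least $\gamma\log W/(64W)$. Some window of length $W$ has price $O(\log^2W/W)$.

Both corollaries are proved in the Appendix.

The theorems also cover infinite responses. A cascade of $k$ first order filters with time constant $W\ge2$ has $\hat w=(W-(W-1)e^{-\mathrm i\omega})^{-k}$. Here $|\hat w|\asymp(1+W|\omega|)^{-k}$, so $D(s)\asymp s^{1-1/(2k)}/W$ for $W^{-2k}\le s\le1$. By (5), $\theta\asymp W^{-2k/(2k+1)}$. Since $\|\Delta^kw\|_1\le(2/W)^k$, under (H1) and (H2) the price has this same order.

## III. Unavoidable Gap

Assume (H1) throughout this section. Define the Lagrangian loss of an allocation by
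$$\ell(\mathbf p;\mathbf h)=\max_{\mathbf p'}\big[\boldsymbol\lambda^T\mathbf f_1(\mathbf p';\mathbf h)-\mu c(\mathbf p';\mathbf h)\big]-\big[\boldsymbol\lambda^T\mathbf f_1(\mathbf p;\mathbf h)-\mu c(\mathbf p;\mathbf h)\big]\ge0,$$
and put $\xi=c-P_0$ and $\xi^*=c^*-P_0$. The proof has three steps.

(A1) Moving $\xi$ away from the i.i.d. sequence $\xi^*$ incurs Lagrangian loss. This is Lemma 1.

(A2) Among $T$ consecutive constraints, a number of order $\theta T$ are well conditioned at scale $\theta$. This is Lemma 2.

(A3) On average, each of these constraints costs a constant, paid as Lagrangian loss or as unused budget. This is Lemma 3.

The difficulty in (A3) is that unused budget is charged in the $1$-norm. A policy might concentrate it on a few constraints, so a variance computation does not suffice.

For $\eta>0$ define
$$\varphi(\beta;\mathbf h)=\max_{\mathbf p:\,\ell\le\eta}\big[\beta(c-c^*)-\ell\big],\qquad d(\mathbf h)=\max_{\mathbf p:\,\ell\le\eta}|c-c^*|.$$
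The function $\varphi(\cdot;\mathbf h)$ is nonnegative, vanishes at zero, and is $d(\mathbf h)$-Lipschitz.

*Lemma 1:* We have $\mathbb E\xi^*=0$, $\ \mathbb E\varphi(\beta;\mathbf h)\le\kappa\beta^2$, and $\mathbb Ed^2\le\sqrt{8\kappa\eta}$.

*Proof:* Dropping the restriction $\ell\le\eta$ gives
$$0\le\mathbb E\varphi(\beta;\mathbf h)\le g(\boldsymbol\lambda,\mu-\beta)-P-\beta\,\mathbb E\xi^*\le\kappa\beta^2-\beta\,\mathbb E\xi^*.$$
This holds for all real $\beta$, which proves the first two claims. For $\beta>0$ we have $\beta d-\eta\le\varphi(\beta)+\varphi(-\beta)$, so $\mathbb Ed\le2\kappa\beta+\eta/\beta$. Minimize over $\beta$ and use $d\le1$. ■

In the next two lemmas, $w$ is a nonzero nonnegative sequence supported on $[0,L)$ with sum at most 1, and $\theta$ is defined by (4). For a large integer $T$, put $N=T+L-1$ and $m=\lfloor\theta T/8\rfloor$.

*Lemma 2:* There are times $t_1,\dots,t_m\in\{L,\dots,N\}$ such that the $m\times N$ matrix $A_{iu}=w_{t_i-u}$ has at least $m/2$ singular values that are at least $\theta/\sqrt2$.

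*Proof:* Let $r(j)=\theta^{-2}\langle\min(\theta,|\hat w|^2)e^{\mathrm ij\omega}\rangle$. This sequence is real and even. By (4) and Parseval's identity,
$$r(0)=1,\qquad\sum_jr(j)^2\le\theta^{-4}\,\theta D(\theta)=1/\theta.$$
Draw the $t_i$ independently and uniformly, and set $R_{ij}=r(t_i-t_j)$. In Frobenius norm,
$$\mathbb E\|R-I\|_F^2\le m^2/(\theta T)\le m/8.$$
Fix times for which $\|R-I\|_F^2\le m/8$. Then at most $m/2$ eigenvalues of $R$ are below $1/2$. Finally, $(AA^T)_{ij}=\langle|\hat w|^2e^{\mathrm i(t_i-t_j)\omega}\rangle$, so $AA^T\succeq\theta^2R$. ■

Note that $(A\xi)_i=(w*\xi)(t_i)$. Define the least cost of a block whose states are all known:
$$Z=\min_{\mathbf p(1),\dots,\mathbf p(N)}\Big[\sum_{u=1}^N\ell(u)+\theta^{-1}\|A\xi\|_1\Big].\tag{9}$$

*Lemma 3:* There is $\gamma_1>0$, depending only on $\kappa$ and $\sigma$, such that $\mathbb EZ\ge\gamma_1m$ for all sufficiently large $T$.

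*Proof:* Let $\Pi$ be the orthogonal projection onto the span of the right singular vectors given by Lemma 2. Its rank lies in $[m/2,m]$. We can write $\Pi=BA$, where $\|B\|\le\sqrt2/\theta$ and the columns of $B$ lie in the range of $\Pi$. We bound $X=\|\Pi\xi^*\|$ from below and from above.

The entries of $\xi^*$ are independent, centered, and confined to an interval of length 1. Let $\Pi'$ be an orthogonal projection of rank at most $q$, and let $\mathbf G$ be an independent standard Gaussian vector. Hoeffding's lemma gives
$$\mathbb Ee^{\|\Pi'\xi^*\|^2}=\mathbb Ee^{\sqrt2\,\mathbf G^T\Pi'\xi^*}\le\mathbb Ee^{\|\Pi'\mathbf G\|^2/4}\le2^{q/2}.\tag{10}$$
We have $\mathbb EX^2\ge\sigma^2m/2$. Separating the cases $X^2\le m$ and $X^2>m$ shows that $X^2\le\sqrt m\,X+me^{-m}e^{X^2}$. With (10), this yields for large $m$
$$\mathbb EX\ge\sigma^2\sqrt m/3.\tag{11}$$

For the upper bound, fix $\delta\in(0,1)$, take $m\ge1/\delta$, and let $q=\lceil\delta m\rceil$. For each set $I$ of $q$ indices, let $E_I$ be the span of the corresponding columns of $B$. Let $M_1$ be the largest norm of the projection of $\xi^*$ onto any $E_I$. Jensen's inequality and (10) give
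$$\mathbb EM_1^2\le\log\binom mq+\frac q2\le2\delta m\log(e^2/\delta).\tag{12}$$

Take a minimizer in (9), and let $I$ index the $q$ entries of $A\xi$ that are largest in absolute value. The remaining entries have Euclidean norm at most $\|A\xi\|_1/\sqrt q\le\theta Z/\sqrt q$. Hence $\Pi\xi=BA\xi$ is within distance $\sqrt2Z/\sqrt q$ of $E_I$, and
$$X\le M_1+Z\sqrt{2/(\delta m)}+\|\Pi(\xi-\xi^*)\|.\tag{13}$$

Write $\xi-\xi^*=U'+U''$, where $U'$ is the restriction to the slots with $\ell(u)>\eta$. There are at most $Z/\eta$ such slots, so $\|U'\|\le\sqrt{Z/\eta}$.

Let $\mathcal V$ be the centered ball of radius $\delta\sqrt m$ in the range of $\Pi$. For each $v\in\mathcal V$ we have $v_uU''_u\le\ell(u)+\varphi(v_u;\mathbf h(u))$. Summing over $u$ and maximizing over $v$ gives
$$\delta\sqrt m\,\|\Pi U''\|\le Z+M_2,\qquad M_2=\sup_{v\in\mathcal V}\sum_u\varphi(v_u;\mathbf h(u)).\tag{14}$$

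Let $\varepsilon_u$ be independent random signs. We use two standard inequalities [16, Lemma 6.3 and Theorem 4.12]. Symmetrization bounds the expected supremum of a sum of independent centered processes by twice the expected absolute supremum of the sum with random signs. Contraction states that
$$\mathbb E\sup_a\Big|\sum_u\varepsilon_u\phi_u(a_u)\Big|\le2\,\mathbb E\sup_a\Big|\sum_u\varepsilon_ua_u\Big|$$
over any bounded set of vectors $a$, when each $\phi_u$ is $1$-Lipschitz and vanishes at zero. Apply contraction conditionally on the states, with $a_u=d(\mathbf h(u))v_u$. By Lemma 1,
$$\mathbb EM_2\le\kappa\delta^2m+4\delta\sqrt m\;\mathbb E\big\|\Pi\big(\varepsilon_ud(\mathbf h(u))\big)_u\big\|\le\kappa\delta^2m+4\delta m(8\kappa\eta)^{1/4}.\tag{15}$$

Combine (11)–(15), divide by $\sqrt m$, and put $z=\mathbb EZ/m$:
$$\frac{\sigma^2}3\le\Big[\sqrt{2\delta\log(e^2/\delta)}+\kappa\delta+4(8\kappa\eta)^{1/4}\Big]+\Big(\sqrt{2/\delta}+\frac1\delta\Big)z+\sqrt{z/\eta}.$$
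Choose $\delta$ and $\eta$, depending only on $\kappa$ and $\sigma$, so that the bracket is at most $\sigma^2/6$. The inequality then bounds $z$ away from zero. ■

*Proof (Result (i) of Theorem 1):* First let $w$ be as in Lemmas 2 and 3. Fix $T\ge L$ so large that Lemma 3 applies and $m/N\ge\theta/20$. Let $Z_n$ be the value of (9) for the states $\mathbf h(n+1),\dots,\mathbf h(n+N)$. The sequence $Z_n$ is bounded, stationary and finitely dependent, so its time average converges almost surely to $\mathbb EZ$. Every allocation sequence obeys
$$Z_n\le\sum_{u=1}^N\ell(n+u)+\theta^{-1}\sum_{i=1}^m|(w*\xi)(n+t_i)|.$$
Average over $n$ and use $m/\theta\le N$. Almost surely, for all allocation sequences at once,
$$\liminf_{t\to\infty}\mathrm{av}_t\big[\ell+|w*\xi|\big]\ge\gamma_1\theta/20.\tag{16}$$

For a general window, apply (16) to its truncations. The truncated convolutions with $\xi$ converge uniformly. The truncated values of $D(\theta)$ converge to $\theta^2$, so by (5) the corresponding solutions of (4) converge to $\theta$. Thus (16) holds for every window.

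Finally, (2), the identity $g(\boldsymbol\lambda,\mu)=P$ and the strong law of large numbers give
$$\Gamma(t)\ge\mathrm{av}_t[\ell-\mu\xi]-o(1)\quad\text{a.s.},$$
where the error depends only on the states. Feasibility means $w*\xi\le0$. Since $\xi$ is bounded and $w$ sums to 1, it follows that $-\mathrm{av}_t[\xi]=\mathrm{av}_t[|w*\xi|]+o(1)$. Now (16) gives (6) with $\gamma=\min(1,\mu)\gamma_1/20$. ■

## IV. Achievable Gap

Assume (H2) throughout this section. Both policies have two layers. Before each slot, an outer loop requests a mean power $P_0+u(t)$. An inner layer then proposes a Lagrangian maximizer, as in the primal step of ESO. The outer loop may *mute* the slot, that is, replace the proposal by silence.

We use the strong law for bounded martingale differences. Applied along residue classes, it also gives the following fact. If a bounded adapted sequence has conditional mean at most $y$ given the history a fixed number of slots earlier, then the upper limit of its time average is at most $y$ almost surely.

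*Lemma 4:* There is a blind inner layer with the following properties. Given requests $|u(t)|\le P_0/2$ that depend only on the past, it proposes allocations with power $c^\circ(t)$ and reports numbers $n(t)\in[-1,1]$ such that
$$c^\circ(t)\le P_0+u(t)+n(t).\tag{17}$$
Given the past, $n(t)$ ranges over an interval of length 1, and $\mathbb E_tn(t)\to0$ almost surely. Moreover, for a constant $C_0$ that depends only on the problem,
$$\limsup_{t\to\infty}\Gamma(t)\le\limsup_{t\to\infty}\mathrm{av}_t\big[-\mu u+\kappa u^2+C_0\,\mathbb I\{\text{muted}\}\big]\quad\text{a.s.}\tag{18}$$

*Proof:* Enumerate the rational vectors $\mathbf d_1,\mathbf d_2,\dots$ of $\mathbb R^{J+1}$. Let rule $i$ be a measurable maximizer of $\mathbf d_i^T(\mathbf f_1,c)$, and let rule 0 be silence. Denote by $\mathbf y_i$ the mean of $(\mathbf f_1,c)$ under rule $i$. Comparing support functions in rational directions shows that the mean of any randomized rule lies in the closed convex hull of the $\mathbf y_i$. By compactness, the convex hull of $\mathbf y_0,\dots,\mathbf y_{t-1}$ converges to this set in Hausdorff distance.

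Before slot $t$, estimate $\mathbf y_1,\dots,\mathbf y_{t-1}$ by averaging over all past states. Hoeffding's inequality and the Borel–Cantelli lemma show that the largest estimation error tends to zero almost surely. Among mixtures of rules $0,\dots,t-1$ with estimated power at most $P_0+u(t)$, choose one that maximizes $f_0$ of the estimated rates. Let $\hat\rho(t)$ be its estimated power. Apply a rule drawn from this mixture to $\mathbf h(t)$, and report $n(t)=c^\circ(t)-\hat\rho(t)$. This gives (17) and the stated properties of $n(t)$.

Any mean that is feasible for the budget $P_0+u(t)$ is within $o(1)$ of an estimated mixture. Since $P_0+u(t)\ge P_0/2$, giving weight $o(1)$ to silence makes that mixture admissible. The function $f_0$ is Lipschitz on bounded sets, so the proposed rates $\mathbf f_1^\circ(t)$ satisfy
$$f_0(\mathbb E_t\mathbf f_1^\circ(t))\ge P(P_0+u(t))-o(1).$$
Jensen's inequality, (H2) and the martingale strong law give (18) when no slot is muted. Muting changes the average rates, and hence the utility, by at most a constant times the fraction of muted slots. ■

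### A. Arbitrary Windows

The outer loop filters the reported errors so that little of their energy passes through the window.

*Proof (Result (ii) of Theorem 1):* Put $\Lambda=\log(2W/\theta)>1$ and $\chi=\theta\Lambda$. If $\theta\le1/16$ and $|\omega|\le1/W$, then
$$\mathrm{Re}\,\hat w(\omega)\ge(1-\theta)\cos1-\theta\ge1/4,$$
so (5) gives $\theta\ge1/(\pi W)$. In all cases, therefore, $\theta\ge1/(8W)$ and $\Lambda\le6\log W$. It suffices to achieve a gap $O(\chi)$.

Permanent silence does so when $\chi$ exceeds a fixed constant. We may thus assume
$$6\chi\le P_0/4,\qquad\chi\log(1+\chi^{-2})\le P_0^2/50.$$
Set $a=\max(\theta,\chi^2)$ and $R=\theta\log(1+1/a)$. Then
$$R\le\chi,\qquad R\Lambda\le P_0^2/50,\qquad Ra\Lambda\le\chi^2.\tag{19}$$
The last bound follows from the first when $a=\theta$, and from the second when $a=\chi^2$. Since $|\hat w|\le1$ and $\theta\le a\le1/24$,
$$\langle\log(1+|\hat w|^2/a)\rangle\le\log(1+1/a)\,D(a)/a\le R.$$

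Szegő's theorem [17] states that, for a positive continuous even function $F$, the infimum of $\langle|\hat s|^2F\rangle$ over real finite filters with $s_0=1$ equals $\exp\langle\log F\rangle$. Take $F=1+|\hat w|^2/a$. As $e^R<1+2R$, some such filter satisfies
$$\sum_{j\ge1}s_j^2\le2R,\qquad\|w*s\|^2\le2Ra.\tag{20}$$
Let $w'$ be the restriction of $w$ to $[0,W)$. By (19) and (20),
$$\|w'*s\|\le\|w*s\|+\theta\|s\|\le4\chi/\sqrt\Lambda.\tag{21}$$

Put $b=6\chi$, and set $n(t)=c^\circ(t)=0$ for $t\le0$. The policy repeats two steps.

(S1) *Request:* Compute $v(t)=\sum_{j\ge1}s_jn(t-j)$. If $|v(t)|\le P_0/4$, request $u(t)=-b+v(t)$. Otherwise request $u(t)=-b$ and call the slot *clipped*.

(S2) *Check:* Mute slot $t$ if $\sum_{i=j}^{W-1}w_i\,c^\circ(t+j-i)>P_0-\theta$ for some $0\le j<W$.

The check involves only present and past proposals, and it does not affect later proposals. To verify feasibility at a time $t'$, consider the last unmuted slot in $(t'-W,t']$. Its check gives $(w'*c)(t')\le P_0-\theta$. The same bound is trivial if there is no such slot. The tail of $w$ adds at most $\theta$, which proves (3).

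Next we count muted slots. If $t$ is muted, then $(w'*c^\circ)(t')>P_0-\theta$ for some $t'\in[t,t+W)$. In unclipped slots, (17) reads $c^\circ\le P_0-b+s*n$. Hence either a slot in $(t-W,t+W)$ is clipped, or
$$(w'*s*n)(t')>b-\theta\ge5\chi.$$

Let $n_0(t)=n(t)-\mathbb E_tn(t)$, and define $v_0$ from $n_0$ as $v$ is defined from $n$. The Azuma–Hoeffding inequality and (19)–(21) give
$$\Pr[(w'*s*n_0)(t)>4\chi]\le e^{-2\Lambda},\qquad\Pr[|v_0(t)|>P_0/5]\le2e^{-P_0^2/(25R)}\le2e^{-2\Lambda}.$$
These bounds also hold conditionally on the history preceding the finitely many terms involved. They therefore bound the long run frequencies of the two events. The filters are finite and $n-n_0\to0$, so the upper frequency of muted slots is almost surely at most $5We^{-2\Lambda}\le\theta$.

In the same way, $\limsup\mathrm{av}_t[v^2]\le2R$ and $\mathrm{av}_t[v]\to0$. In clipped slots $|v|\le4v^2/P_0$. Consequently
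$$\liminf\mathrm{av}_t[u]\ge-b-8R/P_0,\qquad\limsup\mathrm{av}_t[u^2]\le2b^2+4R.$$
Substituting in (18) gives a gap $O(\chi)$. ■

### B. Smooth Windows

ESO accumulates its constraint error once. Here we accumulate it $k$ times and confine the accumulators to a fixed ellipsoid. Feasibility then needs no union bound, and the logarithm disappears.

*Proof (Theorem 2):* Put $\epsilon=\|\Delta^kw\|_1^{2/(2k+1)}$. We may assume that $\epsilon$ is below a constant depending on $k$ and $P_0$, since otherwise permanent silence suffices.

Let $S$ be the $k\times k$ shift matrix, with $S\mathbf e_i=\mathbf e_{i+1}$ and $S\mathbf e_k=\mathbf 0$. The pair $(S,\mathbf e_1)$ is controllable, so the Riccati equation
$$S^TH+HS=H\mathbf e_1\mathbf e_1^TH-I\tag{22}$$
has a positive definite solution [18]. Let $q(\mathbf z)=\mathbf z^TH\mathbf z$. Choose $Q\ge8H_{11}$ such that $q(\mathbf z)\ge Q/2$ implies $\|\mathbf z\|^2\ge8H_{11}$. Let $M$ bound $\|\mathbf z\|$ on $\{q\le Q\}$. Put $K=Q+50$ and $b=M\epsilon$, so that $b\le P_0/4$ for small $\epsilon$.

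Set $\mathbf z(t)=\mathbf 0$ for $t\le1$. In slot $t$ compute
$$G=Q-q(\mathbf z(t)),\qquad y=\mathbf e_1^TH(I+\epsilon S)\mathbf z(t),\qquad a=\sqrt\epsilon\,y/G.$$
Let $v(t)$ be the projection of $Ka$ onto $[-P_0/4,P_0/4]$, and request $u(t)=-b-v(t)$. If $K|a|\le P_0/4$, accept the proposal and set $\zeta(t)=n(t)-v(t)$. Otherwise mute the slot and set $\zeta(t)=-v(t)$. Then update
$$\mathbf z(t+1)=(I+\epsilon S)\mathbf z(t)+\sqrt\epsilon\,\zeta(t)\,\mathbf e_1.\tag{23}$$
In both cases $|\zeta(t)|\le2$ and
$$c(t)\le P_0-b+\zeta(t).\tag{24}$$

We show by induction that $G$ stays positive. For small $\epsilon$, (22) gives
$$q((I+\epsilon S)\mathbf z)\le q(\mathbf z)+\epsilon\big(y^2-\|\mathbf z\|^2/2\big),$$
because the neglected terms are $O(\epsilon^2\|\mathbf z\|^2)$. Therefore
$$q(\mathbf z(t+1))-q(\mathbf z(t))\le2\sqrt\epsilon\,y\zeta+\epsilon y^2+\epsilon\big(4H_{11}-\|\mathbf z\|^2/2\big).$$
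The last term is nonpositive if $q\ge Q/2$. Otherwise it is at most $\epsilon Q/2\le\epsilon G$. It follows that
$$G(t+1)\ge G(t)(1-Y),\qquad Y=2a\zeta+Ga^2+\epsilon.\tag{25}$$
Let $V=\log(Q/G)\ge0$. There are two cases.

In an accepted slot, $G|a|\le1$, so $|Y|\le5|a|+\epsilon\le1/2$ and $Y^2\le50a^2+\epsilon$. Thus $G(t+1)>0$. Using $-\log(1-Y)\le Y+Y^2$ and $\zeta=n-Ka$, we get
$$V(t+1)-V(t)\le-Ka^2+2an+2\epsilon.\tag{26}$$

In a muted slot, $|a|>P_0/(4K)$ and $Ga^2=\sqrt\epsilon\,|y||a|$, where $y$ is bounded. For small $\epsilon$,
$$Y=-\tfrac12P_0|a|+\sqrt\epsilon\,|y||a|+\epsilon\le-\tfrac14P_0|a|.$$
Again $G(t+1)>0$, and
$$V(t+1)-V(t)\le-\log\big(1+P_0^2/(16K)\big).\tag{27}$$

Hence $\|\mathbf z(t)\|\le M$ on every sample path. Put $\zeta(t)=0$ for $t\le0$. By (23), $(\Delta^kz_k)(t+k)=\epsilon^{k-1/2}\zeta(t)$ for all $t$. Moving the differences onto $w$ gives
$$|(w*\zeta)(t)|\le\epsilon^{1/2-k}\,\|\Delta^kw\|_1\,M=b.$$
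Together with (24), this proves (3).

For the gap, sum (26) and (27) over time and use $V\ge0=V(1)$. The decision to mute depends only on the past, and $a$ is bounded in accepted slots. The terms $2an$ therefore average to zero almost surely. It follows that both $\limsup\mathrm{av}_t[v^2]$ and the upper frequency of muted slots are $O(\epsilon)$.

Since $z_1$ is bounded, $\mathrm{av}_t[\zeta]\to0$. The accepted errors $n(t)$ also average to zero, so $\mathrm{av}_t[v]\to0$. Thus $\mathrm{av}_t[u]\to-b$ and $\limsup\mathrm{av}_t[u^2]=O(\epsilon)$. Now (18) gives (8). ■

## V. Conclusion

Under (H1), strengthening ergodic feasibility to feasibility through a window forces a gap of at least a constant times $\theta(w)$. No step size, algorithm, or knowledge of the future avoids it. Under (H2), blind policies attain this order within a logarithmic factor, and within a constant factor for the profiles of Corollary 1. The loss thus depends on the smoothness of the window as well as on its length.

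We have not closed the logarithmic factor in Theorem 1 and Corollary 2. Matching bounds are not established when either curvature hypothesis fails, as happens for linear utilities with finitely many states and allocations. The inner layer of Lemma 4 stores all past states, and it would be useful to replace it by a recursion as simple as ESO.

## Appendix: Estimates of $\theta$

*Proof (Corollary 1):* Let $\nu$ be the $k$th derivative of $\psi$, and let $B_k$ be the $k$-fold convolution of $\mathbb I_{[0,1)}$. This B-spline takes values in $[0,1]$, vanishes outside $[0,k]$, and is bounded away from zero on $[k/4,3k/4]$. Its integer translates sum to 1. Repeated integration gives, for $s>0$,
$$\sum_{i=0}^k(-1)^i\binom ki\psi(x-is)=s^{k-1}\int B_k\Big(\frac{x-x'}s\Big)\,\nu(dx').\tag{28}$$
The normalizing sum $\sum_j\psi(j/W)$ is asymptotic to $W\int\psi$. Taking $s=1/W$ in (28) and summing absolute values over $x=j/W$ gives $\|\Delta^kw\|_1=O(W^{-k})$. Theorem 2 yields the upper bound.

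For the lower bound, put $n=\lfloor W^{2k/(2k+1)}\rfloor$ and define the sequence $y$ by $\hat y=(1-e^{-\mathrm in\omega})^k\hat w$. Then
$$|\hat y|\le2^k|\hat w|,\qquad|\hat y|\le n^k\|\Delta^kw\|_1=O(n^{-1/2}).$$
Hence $\|y\|^2=O(D(1/n))$.

Let $x_0$ be an atom of $\nu$, and apply (28) with $s=n/W\to0$. The total variation of $\nu$ on $[x_0-ks,x_0+ks]\setminus\{x_0\}$ tends to zero. Uniformly over the indices $j$ with $(j-x_0W)/n\in[k/4,3k/4]$, we therefore have
$$|y_j|=\Omega\big(n^{k-1}W^{-k}\big)=\Omega(n^{-3/2}).$$
There are $\Omega(n)$ such indices, so $D(1/n)=\Omega(n^{-2})$. By (5), $\theta=\Omega(1/n)$, and Result (i) of Theorem 1 applies. ■

*Proof (Corollary 2):* We show that $\theta\ge\log W/(64W)$. This is clear if $\theta>1/8$ or $\theta\ge W^{-1/2}$, so assume neither holds.

The polynomial $F(z)=\sum_jw_jz^j$ satisfies $|F|\le1$ on the unit disk, and $F(r)\ge r^W$ for $0<r<1$. Take $r=1-4\theta$. The Poisson kernel at $r$ is at most $1/(2\theta)$. By (5), it gives mass at least $1/2$ to the set where $|\hat w|^2<\theta$. Since $\log|F|$ is subharmonic,
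$$-8\theta W\le W\log r\le\log F(r)\le\tfrac14\log\theta\le-\tfrac18\log W.$$
This proves the bound on $\theta$, and Result (i) of Theorem 1 gives the first claim.

For the second claim, let $k=\lceil\log W\rceil$ and $L=\lfloor W/k\rfloor$. Let $w$ be the $k$-fold convolution of the uniform window of length $L$. It is supported on $[0,W)$, and $|\hat w(\omega)|\le(\pi/(L|\omega|))^k$. Thus $|\hat w|\le1/W$ for $e\pi/L\le|\omega|\le\pi$, and (4) gives
$$\theta^2\le e\theta/L+W^{-2}.$$
Hence $\theta=O(\log W/W)$, and Result (ii) of Theorem 1 applies. ■
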